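# Optimal Sample Complexity of Gated Attention through Hierarchical Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated attention applies a non-linearity to the values of an attention head or to its output. Nguyen et al. recently wrote both variants as hierarchical mixtures of experts. Assuming the number of heads known, they stated that about $\epsilon^{-4}$ samples recover the experts to accuracy $\epsilon$. We improve this bound and determine the minimax rate. Suppose the truth has $H^*$ heads of $K^*$ channels, and only upper bounds $H$ and $K$ are given. For a fixed truth, a pruned least squares estimator recovers all experts, gates and weights from $\mathcal O(\epsilon^{-2})$ samples. On regular parameter spaces, which include those of standard attention layers, the local minimax rate is exactly $n^{-1/(4s-2)}$, where $s=(H-H^*+1)K-K^*+1$. The global rate is $n^{-1/(4HK-2)}$. Ordinary least squares attains both with no logarithmic factor. The results cover biased sigmoid, tanh, softplus and SiLU activations, and signed weights. We also show that the identifiable parameters of ungated attention need only $\mathcal O(\epsilon^{-2})$ samples.

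## 1 Introduction

Qiu et al. [2] found that a Transformer benefits from a non-linearity placed after the value projection (Setting I) or after the scaled dot-product attention (Setting II). Nguyen et al. [1] gave a statistical account of this through hierarchical mixtures of experts (HMoE). Their main results, Theorems 2 and 3 of [1], state that over-specified least squares estimates the experts at rates between $(\log n/n)^{1/2}$ and $(\log n/n)^{1/4}$. These statements require the number of heads, concern one fixed truth, and have no matching lower bound.

**Contributions.** Table 1 compares our results with [1].

*1. Parametric recovery.* We lower the sample complexity from $\epsilon^{-4}$ to $\epsilon^{-2}$ in both settings, with the numbers of heads and channels unknown (Theorem 2).

*2. Exact minimax rates.* We prove matching upper and lower bounds that remain valid when experts or heads collide (Theorem 3).

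*3. Sharper guarantees for least squares.* On regular parameter spaces, the Voronoi bound holds without the logarithm and with unknown $H^*$. If $H^*$ is known, the gates converge at rate $n^{-1/2}$ for every $K$ (Theorem 4). In Setting I the loss of [1] must first be corrected (Remark 1).

*4. Ungated attention.* Its identifiable parameters are also estimable at rate $n^{-1/2}$ (Theorem 1).

**Notation.** We write $[m]=\{1,\dots,m\}$. The norm $\|\cdot\|$ is Euclidean on parameters and is the $L^2(\mu)$ norm on functions, where $\mu$ is the covariate law. Constants in $\lesssim$, $\asymp$ and $\mathcal O$ may depend on the model class, $\mu$, the noise level and the reference model $G^*$. They never depend on $n$.

## 2 Related Work

**Estimation of attention.** The closest work is [1], whose models we use. Kim and Kim [3] prove that ungated heads are identifiable from three tokens, and they recover the heads from chosen queries. Theorem 1 is a counterpart for noisy random samples. Zucker et al. [4] study minimax estimation of Hölder interaction functions, which is a different target.

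**Mixtures and mixtures of experts.** For $k$-component mixtures near a $k_0$-component one, Heinrich and Kahn [5] found the minimax rate $n^{-1/(4(k-k_0)+2)}$ and distinguished it from the pointwise rate $n^{-1/2}$. Voronoi refinements appear in [6, 7], and merging procedures in [8, 9].

The general uniform bounds in [5, 6, 7] assume that high-order parameter derivatives of a component are linearly independent. Attention violates this. A head depends on its query-key matrix $P$ only through $P^\top x_q$, where $x_q$ is the query token, so $\partial_{P_{11}}\partial_{P_{22}}-\partial_{P_{12}}\partial_{P_{21}}$ annihilates it. We therefore compare moments of expert values instead of moments of parameters.

Moment comparison by interpolation is due to Wu and Yang [10], and its combination with projections to Doss et al. [11]. Mixing measures at a fixed covariate are used for Gaussian mixtures of experts in [12].

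**Analytic methods.** Separating neurons by their complex poles goes back to Fefferman [13]; see also [14, 15] and the appendix of [1]. Finitely generated ideals of analytic germs are a basic tool of singular learning theory [16].

## 3 Preliminaries

**Table 1.** Samples needed for accuracy $\epsilon$.

| Mechanism | Stated in [1] ($H^*$ known) | Fixed truth | Minimax near $G^*$ | Theorems |
|---|---|---|---|---|
| Multi-head attention | super-polynomial (raw parameters) | $\mathcal O(\epsilon^{-2})$ (identifiable parameters) | not studied | 1 |
| Gated, Settings I and II | $\epsilon^{-4}$ up to logarithms | $\mathcal O(\epsilon^{-2})$ | $\asymp\epsilon^{-(4s-2)}$ | 2, 3 |

**Gates and channels.** Fix the sequence length $N\ge2$. A *gate* is a tuple $\mathbf M=(M_1,\dots,M_N)$ of symmetric $\bar d\times\bar d$ matrices, normalized by $\sum_iM_i=0$. Its *type* is the multiset $\{M_1,\dots,M_N\}$. A *channel* is a pair $\theta=(\mathbf M,\mathbf a)$, where $\mathbf a=(a_1,\dots,a_N)$ and $a_i\in\mathbb R^{\bar d}$. Put
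$$
\sigma_i(x;\mathbf M)=\frac{e^{x^\top M_ix}}{\sum_le^{x^\top M_lx}},\qquad f_\theta(x)=\sum_{i=1}^N\sigma_i(x;\mathbf M)\,a_i^\top x .
$$

**Attention as an HMoE.** In an attention layer, $x=(x_1,\dots,x_N)$ stacks the tokens and $q$ is the query position. With $\bar x$ the mean token, the channels have the form
$$
x^\top M_ix=x_q^\top P(x_i-\bar x),\qquad a_i^\top x=v^\top x_i .
$$
We call such channels *tied*. As in [1], our gated models allow general channels.

## 4 Sample Complexity of Multi-head Attention

**Problem setup.** Throughout the paper we observe i.i.d. pairs
$$
Y_t=g_{G^*}(X_t)+\varepsilon_t,\qquad t\in[n].
$$
The law $\mu$ of $X_t$ has a Lebesgue density and bounded support. The noise $\varepsilon_t\sim\mathcal N(0,\varsigma^2)$ is independent of $X_t$.

In this section $G=((P_h,b_h))_{h\le m}$ is a list of length $|G|=m\le H$ with entries in a compact set, and
$$
g_G(x)=\sum_{h=1}^m\sum_{i=1}^N\frac{e^{x_q^\top P_hx_i}}{\sum_le^{x_q^\top P_hx_l}}\;b_h^\top x_i .
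$$
Here $b_h=\sum_k\omega_{h,k}v_{h,k}$ combines the value and output projections. The factors $\omega_{h,k}$ and $v_{h,k}$, to which the lower bound of [1] refers, are not determined by $g_G$.

**Least squares estimation.** Let $R_n(G)=\sum_t(Y_t-g_G(X_t))^2$, and let $\widehat G_n$ minimize $R_n$. The *pruned estimator* $\widetilde G_n$ uses a threshold $\lambda>0$ and a continuous function $\operatorname{sep}(G)\ge0$. This function equals $1$ except in Setting II.

1. Among the lists with $R_n(G)\le R_n(\widehat G_n)+\lambda$, keep the shortest.
2. Among these, keep those for which $\operatorname{sep}$ is at least half of its maximum.
3. Minimize $R_n$ over what remains.

**Proposition 1.** *For each model class of this paper there is a constant $C_0$ with the following property. For every $G^*$ in the class, every $n\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
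$$
R_n(G)-R_n(G^*)\ge\tfrac n2\|g_G-g_{G^*}\|^2-C_0\log(2/\delta)\quad\text{for all }G. \tag{1}
$$
*In particular, $\sup_{G^*}\mathbb E\|g_{\widehat G_n}-g_{G^*}\|^2\lesssim1/n$.*

The proof is in Appendix B.1. Let $\mathcal L_\infty(G,G^*)$ be the largest distance between matched entries of the two lists, minimized over bijections. It is infinite if the lengths differ.

**Theorem 1.** *Let $N\ge3$. Suppose the $P_h^*$ are nonzero and distinct, and the $b_h^*$ are nonzero. There is $C_*$ such that, whenever $\lambda\ge C_0\log(2/\delta)$ and $n\ge C_*\lambda$,*
$$
\mathbb P\Big(\mathcal L_\infty(\widetilde G_n,G^*)\le C_*\sqrt{\log(2/\delta)/n}\Big)\ge1-\delta. \tag{2}
$$

The proof is in Appendix A.1. The choice $\lambda=\log n$ needs no knowledge of constants and gives $\mathcal L_\infty=\mathcal O_P(n^{-1/2})$.

## 5 Sample Complexity of Gated Attention

**Problem setup.** Let $\Theta$ be a compact set of channels, and let $\Omega\ne\{0\}$ be a compact interval containing $0$. A model is a list $G=((\omega_c,\theta_c))_{c\le m}$ in $\Omega\times\Theta$, of length $|G|=m\ge1$. It belongs to $\mathcal G_{H,K}$ if it splits into at most $H$ *heads*, each consisting of at most $K$ channels with a common gate.

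**Assumptions.** Both assumptions hold throughout this section.

**(A.1)** The weights of $G^*\in\mathcal G_{H,K}$ are nonzero, and its vectors $a^*_{c,i}$ are nonzero and pairwise distinct. In Setting II, the $N$ matrices of each true gate are distinct.

**(A.2)** The activation $\varphi$ is admissible in the following sense.

**Definition 1 (Admissibility).** A real analytic $\varphi:\mathbb R\to\mathbb R$ is *admissible* if $\varphi'$ extends meromorphically to $\mathbb C$ and its set of poles $\mathcal P$ is infinite, uniformly separated, and contained in a line $\operatorname{Re}\zeta=-b$ with $b\ne0$.

**Examples.** Let $\varphi(z)=\varphi_0(z+b)$ with $b\ne0$. If $\varphi_0$ is sigmoid, softplus or SiLU, then $\mathcal P=-b+\pi\mathrm i(2\mathbb Z+1)$. If it is tanh, then $\mathcal P=-b+\pi\mathrm i(\mathbb Z+\frac12)$. This covers every example in [1], and adds SiLU, which fails the injectivity condition there.

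### 5.1 Setting I

The regression function is
$$
g_G(x)=\sum_c\omega_c\sum_{i=1}^N\sigma_i(x;\mathbf M_c)\,\varphi(a_{c,i}^\top x).
$$
Each channel has $N$ *experts*, and each of them carries the weight of the channel. The expert at position $i$ is $\eta=(\{D_l\}_{l\ne i},a_i)$, where the matrices $D_l=M_l-M_i$ are unordered. We set
$$
u_\eta(x)=a_i^\top x,\qquad E_\eta(x)=1+\sum_{l\ne i}e^{x^\top D_lx}=1/\sigma_i(x;\mathbf M).
$$

**Definition 2.** In Setting I, $\Theta$ is *regular* if two conditions hold. First, each channel has affinely independent $M_1,\dots,M_N$ and nonzero $a_1,\dots,a_N$. Second, two experts coincide whenever they have the same vector $a$ and gates of the same type.

**Remark 1.** The loss in Theorem 2 of [1] compares whole channels, and that theorem fails as stated. Suppose a true head has channels with vectors $\mathbf a,\mathbf a'$ and weights $\omega\ge\omega'>0$. Replace these two channels by three:

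- $\mathbf a$, with weight $\omega-\omega'$;
- $(a_1',a_2,\dots,a_N)$, with weight $\omega'$;
- $(a_1,a_2',\dots,a_N')$, with weight $\omega'$.

This is allowed in a product parameter space once $K>K^*$, and it leaves $g_G$ unchanged. The last two channels differ from every true channel, so the loss of [1] is positive. Comparing experts removes the ambiguity. For tied channels with $N\ge3$ nothing is lost, because each expert determines $(P,v)$.

### 5.2 Setting II

The regression function is
$$
g_G(x)=\sum_c\omega_c\,\varphi\big(f_{\theta_c}(x)\big).
$$
Each channel has one expert, the unordered tuple $\eta=\{(M_i,a_i)\}_{i\le N}$. We set $u_\eta=f_\theta$ and $E_\eta=1$. Here $\operatorname{sep}(G)$ is the smallest of the numbers $\|M_{c,i}-M_{c,l}\|$ and $\|a_{c,i}-a_{c,l}\|$, over all $c$ and all $i\ne l$.

**Definition 3.** In Setting II, $\Theta$ is *regular* if in each channel the $M_i$ are distinct and the $a_i$ are distinct and nonzero.

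**Examples.** For $N\ge3$, every compact set of tied channels with $P\ne0$ and $v\ne0$ is regular in both settings (Appendix B.6).

### 5.3 Convergence rates

Let $\mathsf P_G=\sum\omega\,\delta_\eta$ be the weighted sum over the experts of $G$. In both settings,
$$
g_G=\int\frac{\varphi(u_\eta)}{E_\eta}\,d\mathsf P_G(\eta).
$$
Let $\mathrm d(\eta,\eta')$ be the Euclidean distance minimized over orderings. We now apply $\mathcal L_\infty$ to the lists of weighted experts, with distance $|\omega-\omega'|+\mathrm d(\eta,\eta')$.

**Theorem 2.** *In Settings I and II, for every compact $\Theta$, there is $C_*$ such that (2) holds whenever $\lambda\ge C_0\log(2/\delta)$ and $n\ge C_*\lambda$.*

The proof is in Appendix A.1. Thus $\mathcal O(\epsilon^{-2}\log(2/\delta))$ samples recover the number of channels exactly, and every expert and weight within $\epsilon$.

The constant $C_*$ deteriorates as true experts approach one another. For uniform statements we use the bounded-Lipschitz distance
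$$
W(G,G')=\sup\Big\{\int\psi\,d(\mathsf P_G-\mathsf P_{G'}):\ |\psi|\le1,\ \operatorname{Lip}_{\mathrm d}(\psi)\le1\Big\}.
$$
For nonnegative measures of equal mass on a compact set, it is equivalent to the Wasserstein-1 distance.

From now on, let $G^*$ have $H^*$ heads of pairwise different types, the smallest having $K^*$ channels. Put
$$
s=(H-H^*+1)K-K^*+1,\qquad \mathcal N_\rho=\{G\in\mathcal G_{H,K}:W(G,G^*)\le\rho\}.
$$
A *segment* at a channel $(\mathbf M,\mathbf a)$ is a set $\{(\mathbf M,\mathbf a+t\mathbf e):0\le t\le1\}$ with $\mathbf e\ne0$.

**Theorem 3.** *In Settings I and II, let $\Theta$ be regular.*

*(a) For all sufficiently small $\rho>0$,*
$$
\|g_G-g_{G'}\|\gtrsim W(G,G')^{2s-1}\qquad\text{for all }G\in\mathcal N_\rho,\ G'\in\mathcal G_{H,K}. \tag{3}
$$
*If $\Theta$ contains a segment at some channel of a smallest true head, then*
$$
\inf_{\overline G_n}\sup_{G\in\mathcal N_\rho}\mathbb E_GW(\overline G_n,G)\asymp\sup_{G\in\mathcal N_\rho}\mathbb E_GW(\widehat G_n,G)\asymp n^{-1/(4s-2)}, \tag{4}
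$$
*where the infimum is over all estimators.*

*(b) Inequality (3) holds with $\mathcal G_{H,K}$ in place of $\mathcal N_\rho$ and $HK$ in place of $s$. So does (4), provided $\Theta$ contains some segment.*

The proof is in Appendix A.2. For $(H,K)=(H^*,K^*)$ we have $s=1$. Hence the exponent in Theorem 2 is the minimax exponent of an estimator that knows the architecture.

For true heads of equal size, the analogy with flat mixtures would suggest $HK-H^*K^*+1$ in place of $s$. Sharing gates within heads lowers this number by $(H^*-1)(K-K^*)$.

**Voronoi loss.** Assign each expert of $G$ to a nearest true expert $\eta_j^*$, and call the resulting cells $V_j$. Let $r_j=1$ if $|V_j|=1$, and $r_j=2$ otherwise. The expert-level version of the loss in [1] is
$$
\mathcal L_2(G,G^*)=\sum_j\Big|\sum_{(\omega,\eta)\in V_j}\omega-\omega_j^*\Big|+\sum_j\sum_{(\omega,\eta)\in V_j}\omega\,\mathrm d(\eta,\eta_j^*)^{r_j}.
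$$
Let $\mathcal L_{\rm gate}(G,G')$ be the Hausdorff distance between the sets of gate types of $G$ and $G'$, where types are compared up to ordering.

**Theorem 4.** *In Settings I and II, let $\Theta$ be regular.*

*(a) If $\Omega\subset[0,\infty)$, then $\|g_G-g_{G^*}\|\gtrsim\mathcal L_2(G,G^*)$ on $\mathcal G_{H,K}$. Hence $\mathbb E\,\mathcal L_2(\widehat G_n,G^*)\lesssim n^{-1/2}$.*

*(b) If $H=H^*$ and $\rho$ is small, then $\|g_G-g_{G'}\|\gtrsim\mathcal L_{\rm gate}(G,G')$ for $G\in\mathcal N_\rho$ and $G'\in\mathcal G_{H,K}$. Hence $\sup_{G\in\mathcal N_\rho}\mathbb E_G\mathcal L_{\rm gate}(\widehat G_n,G)\lesssim n^{-1/2}$.*

The proof is in Appendix A.3.

### 5.4 Practical implications

*(I.1) Spare heads cost more than spare channels.* With $H=H^*$, each spare channel adds $4$ to the exponent of the worst-case sample complexity and leaves the gate rate intact. Each spare head adds $4K$. In particular, the exponent is at least $6$ whenever $K>K^*$, so no $\epsilon^{-4}$ bound holds uniformly.

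*(I.2) Gating enlarges the set of identifiable parameters.* For a fixed truth, gated and ungated attention both admit the order $\epsilon^{-2}$. What gating adds is that individual value vectors and output weights can be recovered.

## 6 Discussion

We have obtained parametric recovery for a fixed gated attention model, and exact local and global minimax rates. The results have several limits.

- Theorems 3 and 4 need a regular parameter space, although Theorem 2 does not.
- Admissibility replaces the abstract independence conditions of [1]. It covers their examples, but we do not claim that it contains their whole class. It excludes GELU and the unbiased versions of our four activations.
- The constants come from compactness and are not explicit in the dimension.
- The estimators are global minimizers, and we do not address their computation.

## A Proofs of Main Results

We use five lemmas, which are proved in Appendix B.

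Fix an open ball $\mathbb B\supset\operatorname{supp}\mu$. Let $\mathcal H$ be the Sobolev Hilbert space on $\mathbb B$ of some integer order greater than $\bar d/2$, so that $\sup_{\mathbb B}|h|\lesssim\|h\|_{\mathcal H}$.

Let $\mathcal A$ be the span of the functions $x^\alpha e^{x^\top Mx}$ with $M$ real symmetric. These functions are linearly independent, as one sees by comparing growth along a generic line. Let $\mathcal K$ be the algebra of quotients $A/Z$, where $A\in\mathcal A$ and $Z$ is a nonempty finite sum of exponentials $e^{x^\top Mx}$.

**Lemma 1 (Analytic families).** *Let $F(z,x)$ be real analytic on a Euclidean space times $\mathbb R^{\bar d}$, and put $F_z=F(z,\cdot)$. Suppose $z_n\to z_0$ and $F_{z_n}\ne0$. Then a subsequence of $F_{z_n}/\|F_{z_n}\|_{\mathcal H}$ converges in $\mathcal H$ to a finite linear combination of the derivatives $\partial_z^\alpha F(z_0,\cdot)$. Moreover, $\|F_z\|_{\mathcal H}\lesssim\|F_z\|$ for $z$ in any compact set.*

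**Lemma 2 (Few atoms).** *Let $\nu$ be a signed measure with at most $p$ atoms in $Q=[-\varrho,\varrho]^2$, where $0<\varrho\le1$. For smooth $\psi$,*
$$
\Big|\int\psi\,d\nu\Big|\le C_p\,\|\psi\|_{C^{p-1}(Q)}\max_{|\beta|<p}\Big|\int w^\beta\,d\nu(w)\Big| .
$$

**Lemma 3 (Poles).** *Let $u_j=f_{\theta_j}$, $j\in[J]$, be distinct functions. Suppose $\theta_1$ has distinct matrices and nonzero vectors. If a finite sum $\sum_{j,r}c_{j,r}\varphi^{(r)}(u_j)$ with $c_{j,r}\in\mathcal K$ vanishes identically, then $c_{1,r}=0$ for all $r\ge0$.*

A linear form $a^\top x$ equals $f_\theta$ for any gate when all $a_i=a$. So Lemma 3 applies in both settings.

**Lemma 4 (Denominators).** *For $j\in[J]$, let $D_{j,1},\dots,D_{j,N-1}$ be linearly independent symmetric matrices. Suppose no two of the sets $\{0,D_{j,1},\dots,D_{j,N-1}\}$ are translates of each other. Put $y_j=(e^{x^\top D_{j,l}x})_l$ and $E_j=1+\sum_ly_{j,l}$.*

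*(a) Let $N\ge3$, and let $Q_j(x,y)$ be polynomials with $\sum_jQ_j(x,y_j)E_j^{-t_j}\in\mathcal A$. Then $(1+\sum_ly_l)^{t_j}$ divides $Q_j(x_0,y)$ in $\mathbb C[y]$, for every $j$ and $x_0$.*

*(b) Let $N\ge2$, and let $A_{j,t}(x,y)$ be finitely many polynomials, homogeneous of degree $t$ in $y$. If $\sum_{j,t}A_{j,t}(x,y_j)E_j^{-t-1}=0$, then every $A_{j,t}$ is zero.*

**Lemma 5 (One expert).** *Consider channels with distinct matrices and, in Setting II, distinct vectors. On their experts, the map $\eta\mapsto w_\eta:=(u_\eta,E_\eta)$ is injective and has injective derivative. On compact sets of such experts, $\|w_\eta-w_{\eta'}\|\asymp\mathrm d(\eta,\eta')$.*

Dots denote directional derivatives in the parameters. With $y_i=e^{x^\top M_ix}$ and $Z=\sum_iy_i$, the quotient rule gives
$$
Z^2\dot f_\theta=Z\sum_iy_i\,\dot a_i^\top x+\sum_{i<l}y_iy_l\,\big(x^\top(\dot M_i-\dot M_l)x\big)\,(a_i-a_l)^\top x. \tag{5}
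$$

### A.1 Proof of Theorems 1 and 2

**Proof overview.** Put $m^*=|G^*|$. We verify two properties in each model and then deduce (2).

- **(P1)** If $g_G=g_{G^*}$, then $|G|\ge m^*$. If also $|G|=m^*$ and $\operatorname{sep}(G)>0$, then $\mathcal L_\infty(G,G^*)=0$.
- **(P2)** At any $G$ with $\mathcal L_\infty(G,G^*)=0$, the derivative of $G\mapsto g_G$ on the linear space of all lists of length $m^*$ is injective.

**Step 1 (Gated attention).** The true functions $u_{\eta^*}$ are distinct, by (A.1) and, in Setting II, Lemma 5. Group the terms of $g_G-g_{G^*}=0$ according to $u_\eta$. For each true expert, Lemma 3 gives
$$
\sum_{(\omega,\eta)\text{ in }G:\ u_\eta=u_{\eta^*}}\frac{\omega}{E_\eta}=\frac{\omega^*}{E_{\eta^*}}\ne0 .
$$
So each sum is nonempty, and $|G|\ge m^*$.

If $|G|=m^*$, each sum has one term. Evaluation at $x=0$ gives $\omega=\omega^*$, and then $w_\eta=w_{\eta^*}$. Hence $\eta=\eta^*$, by independence of exponentials in Setting I and by Lemma 5 in Setting II. This proves (P1).

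For (P2), suppose that
$$
\dot g_G=\sum_{(\omega,\eta)}\Big[\Big(\frac{\dot\omega}{E_\eta}-\frac{\omega\dot E_\eta}{E_\eta^2}\Big)\varphi(u_\eta)+\frac{\omega\,\dot u_\eta}{E_\eta}\varphi'(u_\eta)\Big]=0 .
$$
By Lemma 3 every coefficient vanishes. Since $\dot E_\eta(0)=0$, we get $\dot\omega=0$, and then $\dot E_\eta=\dot u_\eta=0$. In Setting II, Lemma 5 finishes the argument. In Setting I we have $\dot a_i=0$. The experts of one channel satisfy $E_{\eta_i}/E_{\eta_l}=e^{x^\top(M_l-M_i)x}$, so all $\dot M_i$ are equal, and the normalization makes them zero.

**Step 2 (Multi-head attention).** For a matrix $P$, put $y_i=e^{x_q^\top P(x_i-x_q)}$, so that $y_q=1$, and put $E_P=\sum_iy_i$. By Appendix B.6, distinct nonzero matrices $P$ satisfy the hypotheses of Lemma 4. Heads with $P=0$ lie in $\mathcal A$.

Suppose $g_G=g_{G^*}$, and fix a true matrix $P=P_h^*$. Let $b$ be the sum of the vectors attached to $P$ in $G$, minus $b_h^*$. By Lemma 4(a), for each fixed $x$ the polynomial $\sum_iy_i$ divides $\sum_iy_i\,b^\top x_i$. Thus $b^\top x_i$ does not depend on $i$, which forces $b=0$. Since $b_h^*\ne0$, (P1) follows.

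Suppose now that $\dot g_G=0$. By (5), the numerator of a head over $E_P^2$ is
$$
E_P\sum_iy_i\,\dot b^\top x_i+\sum_{i<l}y_iy_l\,\big(x_q^\top\dot P(x_i-x_l)\big)\,b^\top(x_i-x_l).
$$
It has degree at most two in $y$, so by Lemma 4(a) it equals $c(x)(\sum_iy_i)^2$. Homogenize with $y_q$ and compare coefficients. The squares give $\dot b^\top x_i=c(x)$ for all $i$, so $\dot b=0$ and $c=0$. The cross terms then give $\dot P=0$. This proves (P2).

**Step 3 (Inverse bound).** Put $\gamma^*=\operatorname{sep}(G^*)>0$. We claim that
$$
\mathcal L_\infty(G,G^*)\lesssim\|g_G-g_{G^*}\|\qquad\text{if }|G|=m^*\text{ and }\operatorname{sep}(G)\ge\gamma^*/2. \tag{6}
$$
Otherwise, compactness gives a violating sequence $G_n\to G^0$ with $g_{G^0}=g_{G^*}$. By (P1), $\mathcal L_\infty(G_n,G^*)\lesssim\|G_n-G^0\|$. By (P2), $\|G_n-G^0\|\lesssim\|g_{G_n}-g_{G^*}\|$ for large $n$. This is a contradiction.

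Also, by (P1) and compactness, $\|g_G-g_{G^*}\|$ is bounded away from zero over lists with $|G|<m^*$.

**Step 4 (The estimator).** Work on the event (1). Then $R_n(G^*)\le R_n(\widehat G_n)+\lambda$. Moreover, every list with $R_n(G)\le R_n(\widehat G_n)+\lambda$ has $\|g_G-g_{G^*}\|^2\le4\lambda/n$.

If $\lambda/n$ is small, the shortest such lists therefore have length $m^*$ and include $G^*$. The maximum of $\operatorname{sep}$ among them is at least $\gamma^*$. By (6) applied to a maximizer, it is at most $2\gamma^*$ for small $\lambda/n$.

Hence $G^*$ survives the second stage, and $\operatorname{sep}(\widetilde G_n)\ge\gamma^*/2$. It follows that $R_n(\widetilde G_n)\le R_n(G^*)$. Now (1) and (6) give (2). ∎

### A.2 Proof of Theorem 3

**Proof overview.** We first bound moments of the values $w_\eta(x)$. We then find one covariate at which these values separate the experts, and count how many experts can collide.

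Consider convergent sequences $G_n\to G^0$ and $G_n'\to G'^0$ in $\mathcal G_{H,K}$, with fixed lengths and fixed partitions into heads. Any pair of sequences has such a subsequence. Put $\xi_n=\|g_{G_n}-g_{G_n'}\|$.

Let $\eta_1,\dots,\eta_J$ be the distinct experts in the two limit lists, including those of zero weight. Write $w_{\eta_j}=(u_j,E_j)$. Let $\nu_{n,j}$ be the part of $\mathsf P_{G_n}-\mathsf P_{G_n'}$ formed by the list entries converging to $\eta_j$. We call these entries *cluster $j$*. For $\beta\in\mathbb N^2$, define
$$
m_{n,j,\beta}(x)=\int\big(w_\eta(x)-w_{\eta_j}(x)\big)^\beta\,d\nu_{n,j}(\eta).
$$

**Step 1 (Moment bound).** We show that, for every $j$ and $\beta$,
$$
\|m_{n,j,\beta}\|_{\mathcal H}=\mathcal O(\xi_n)\qquad\text{as }n\to\infty. \tag{7}
$$
Fix any $p\ge2HKN$, and put $\Delta_n=\max_{j,\,|\beta|<p}\|m_{n,j,\beta}\|_{\mathcal H}$. Suppose that, along a subsequence, $\Delta_n>0$ and $\xi_n/\Delta_n\to0$.

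Each $m_{n,j,\beta}$ is an analytic family evaluated at $z_n=(G_n,G_n')$. By Lemma 1, along a further subsequence, $m_{n,j,\beta}/\Delta_n\to c_{j,\beta}$ in $\mathcal H$, and not all limits vanish.

Each limit is a finite combination of parameter derivatives of its family at $(G^0,G'^0)$, so it lies in $\mathcal K$. In Setting II, $c_{j,(r,t)}=0$ for $t>0$. In Setting I, the family is a sum of terms
$$
\pm\,\omega\,\big(a^\top x-u_j(x)\big)^r\Big(\sum_le^{x^\top D_lx}-\sum_le^{x^\top D_{j,l}x}\Big)^t,
$$
where $D_{j,l}$ are the matrices of $\eta_j$. At the limit, the $D_l$ are a permutation of the $D_{j,l}$. Thus $c_{j,(r,t)}$ is homogeneous of degree $t$ in the exponentials $e^{x^\top D_{j,l}x}$, with coefficients polynomial in $x$.

Fix $x\in\mathbb B$, and expand $(u,E)\mapsto\varphi(u)/E$ to order $p-1$ about $w_{\eta_j}(x)$. The values of cluster $j$ lie in a square of radius $o(1)$ about this point. On that square the remainder has $C^{p-1}$ norm $o(1)$, so by Lemma 2 its integral is $o(\Delta_n)$. Therefore
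$$
\frac{g_{G_n}(x)-g_{G_n'}(x)}{\Delta_n}\longrightarrow\sum_j\sum_{r+t<p}\frac{(-1)^t}{r!}\,\frac{c_{j,(r,t)}(x)}{E_j(x)^{t+1}}\,\varphi^{(r)}(u_j(x)).
$$
By Fatou's lemma the limit vanishes $\mu$-almost everywhere, and by analyticity it vanishes everywhere. Lemma 3 now gives, for each function $u$ and each $r$,
$$
\sum_{j:\,u_j=u}\ \sum_t(-1)^tc_{j,(r,t)}E_j^{-t-1}=0 .
$$
In Setting II only one $j$ occurs, by Lemma 5, and only $t=0$ contributes. In Setting I the experts that occur have different types, by regularity, so Lemma 4(b) applies. In both settings all $c_{j,\beta}$ vanish. This contradiction proves (7).

**Step 2 (A separating covariate).** Suppose $\xi_n\to0$ and each cluster has at most $2k$ entries. We show that, along a subsequence,
$$
W(G_n,G_n')=\mathcal O\big(\xi_n^{1/(2k-1)}\big). \tag{8}
$$
Pass to a subsequence on which any two entries $\eta,\eta'$ are either always equal or always different. In the second case, Lemma 5 shows that one coordinate of $w_\eta-w_{\eta'}$ has $\mathcal H$-norm $\gtrsim\mathrm d(\eta,\eta')$. By Lemma 1, along a further subsequence, this coordinate converges after normalization to a nonzero analytic function, uniformly on $\mathbb B$.

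Choose $x_0\in\mathbb B$ at which none of these finitely many limits vanishes. For large $n$ and all pairs of entries,
$$
\|w_\eta(x_0)-w_{\eta'}(x_0)\|\gtrsim\mathrm d(\eta,\eta').
$$
Let $\psi$ be a test function in the definition of $W$. By Lipschitz extension, $\psi(\eta)=\widetilde\psi(w_\eta(x_0))$ on the entries, where $\widetilde\psi:\mathbb R^2\to[-1,1]$ has a Lipschitz constant independent of $n$ and $\psi$.

Mollifying $\widetilde\psi$ at scale $\tau\le1$ changes it by $\mathcal O(\tau)$ and gives it $C^{2k-1}$ norm $\mathcal O(\tau^{-(2k-2)})$. Lemma 2 and (7) yield
$$
\Big|\int\psi\,d\nu_{n,j}\Big|\lesssim\tau+\tau^{-(2k-2)}\xi_n .
$$
Optimizing over $\tau$ and summing over $j$ proves (8).

**Step 3 (Counting collisions).** The experts of a regular channel are distinct. So each list contributes at most $HK$ entries to a cluster. A sequence violating the inequality in (b) has $\xi_n\to0$, because $W$ is bounded, and it contradicts (8) with $k=HK$. This proves that inequality.

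If (3) fails for every $\rho$, there is a violating sequence with $W(G_n,G^*)\to0$. Again $\xi_n\to0$, so the inequality in (b) gives $W(G_n',G^*)\to0$. Hence $\mathsf P_{G^0}=\mathsf P_{G'^0}=\mathsf P_{G^*}$.

Every true type must then occupy at least one head of $G^0$. A type that is not true occupies at most $(H-H^*)K\le s$ channels. A true type occupies at most $(H-H^*+1)K$ channels.

In Setting II, the channels of a true type carry at least $K^*$ distinct experts. In Setting I, fix one of the $N$ possible matrix parts $\{D_l\}$ for that type. Each channel of the type has exactly one expert with this matrix part, and at least $K^*$ of these experts are distinct.

In both settings, an expert therefore occurs in $G^0$ at most
$$
(H-H^*+1)K-(K^*-1)=s
$$
times. The same holds for $G'^0$. Now (8) with $k=s$ gives a contradiction, which proves (3). The upper bounds in (4) follow from Proposition 1 and Jensen's inequality.

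**Step 4 (Lower bound).** Let $\theta(t)=(\mathbf M^*,\mathbf a^*+t\mathbf e)$ be the segment, and let $\omega^*$ be the weight of $\theta(0)$. For small $\tau>0$, consider the weighted channels
$$
\Big(\omega^*\,2^{-(2s-2)}\tbinom{2s-1}{l},\ \theta(l\tau)\Big),\qquad0\le l\le2s-1 .
$$
Form $G^+$ from $G^*$ by replacing $(\omega^*,\theta(0))$ with the $s$ channels of even $l$. Form $G^-$ likewise with odd $l$. The gate $\mathbf M^*$ now has $s+K^*-1=(H-H^*+1)K$ channels, so $G^\pm\in\mathcal G_{H,K}$. The new weights sum to $\omega^*$ in each list, so $G^\pm\in\mathcal N_\rho$ for small $\tau$.

The function $g_{G^+}-g_{G^-}$ is a constant multiple of a finite difference of order $2s-1$ with step $\tau$. Hence $\|g_{G^+}-g_{G^-}\|\lesssim\tau^{2s-1}$.

Let $S$ be the set of experts of the even channels. Since the $M_i^*$ are distinct, every odd channel has an expert at distance $\gtrsim\tau$ from $S$. The unchanged channels cancel, and the new weights share one sign. So the test function $\min\{1,\mathrm d(\cdot,S)\}$ gives $W(G^+,G^-)\gtrsim\tau$.

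Take $\tau=n^{-1/(4s-2)}$. The Kullback–Leibler divergence between the two samples is
$$
\mathrm{KL}=\frac{n\|g_{G^+}-g_{G^-}\|^2}{2\varsigma^2}=\mathcal O(1).
$$
Le Cam's two-point bound says that the minimax risk is at least $\frac18W(G^+,G^-)e^{-\mathrm{KL}}\gtrsim\tau$.

For (b), apply the same construction to a one-channel model at the start of the segment. In that case $s=HK$. ∎

### A.3 Proof of Theorem 4

In each part we take a violating sequence and use the notation of Appendix A.2. The losses are bounded, so $\xi_n\to0$. It suffices to show that the loss is $\mathcal O(\xi_n)$. The risk bounds then follow from Proposition 1.

**Part (a).** Here $G_n'=G^*$. Apply (7) with $\beta=0$. A cluster whose limit is not a true expert has total weight $\mathcal O(\xi_n)$. Its weights are nonnegative, so it contributes $\mathcal O(\xi_n)$ to $\mathcal L_2$.

The fitted entries converging to a true expert $\eta_j$ eventually lie in its cell, and their total weight is $\omega_j^*+\mathcal O(\xi_n)$. Integrate $m_{n,j,(2,0)}+m_{n,j,(0,2)}$ against $\mu$. By (7) and Lemma 5, the sum of $\omega\,\mathrm d(\eta,\eta_j)^2$ over these entries is $\mathcal O(\xi_n)$.

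If the cell is a singleton, there is at most one such entry. Then (7) with $|\beta|=1$ gives $\omega\,\mathrm d(\eta,\eta_j)=\mathcal O(\xi_n)$. This bounds every term of $\mathcal L_2$.

**Part (b).** As in Step 3 of Appendix A.2, we may assume $\mathsf P_{G^0}=\mathsf P_{G'^0}=\mathsf P_{G^*}$. Since $H=H^*$, each list has exactly one head converging to each true type. Fix a true type and a true expert $\eta_j$ of that type, with weight $\omega^*$. In cluster $j$, the entries of $G_n$ share one gate $\mathbf M_n$, and those of $G_n'$ share one gate $\mathbf M_n'$.

In Setting II, let $\mathbf b_n$ and $\mathbf b_n'$ be the sums of $\omega\,\mathbf a$ over these two sets of entries. Since $f_\theta$ is linear in $\mathbf a$,
$$
f_{(\mathbf M_n,\mathbf b_n)}-f_{(\mathbf M_n',\mathbf b_n')}=m_{n,j,(1,0)}+u_j\,m_{n,j,0}=\mathcal O(\xi_n).
$$
Up to ordering, both channels on the left converge to $(\mathbf M^*,\omega^*\mathbf a^*)$, which has distinct matrices and distinct vectors. By Lemma 5, the two types are within $\mathcal O(\xi_n)$.

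In Setting I, the entries from each list also share one position, because the limit matrices are distinct. So they share denominators $E_n$ and $E_n'$. Let $\bar\omega_n,\bar\omega_n'\to\omega^*$ be their total weights. By (7), both $\bar\omega_n-\bar\omega_n'$ and $\bar\omega_n(E_n-E_j)-\bar\omega_n'(E_n'-E_j)$ are $\mathcal O(\xi_n)$. Thus $\|E_n-E_n'\|=\mathcal O(\xi_n)$. Lemma 5, applied with a common vector $a$, gives the same conclusion. ∎

## B Proofs of Auxiliary Results

### B.1 Proofs of Lemma 1 and Proposition 1

**Lemma 1.** The function $F$ extends holomorphically near $\{z_0\}\times\overline{\mathbb B}$. By Cauchy's estimates, $z\mapsto F_z$ is analytic with values in $\mathcal H$.

For $\ell\in\mathcal H$, put $F^\ell(z)=\langle F_z,\ell\rangle_{\mathcal H}$. The ring of real analytic germs at $z_0$ is Noetherian and local, with maximal ideal $\mathfrak m$. So the ideal $\mathfrak I$ generated by all the $F^\ell$ is generated by finitely many of them. By the Artin–Rees lemma, there is $k$ with $\mathfrak I\cap\mathfrak m^k\subset\mathfrak m\mathfrak I$.

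Let $V=\operatorname{span}\{\partial_z^\alpha F(z_0,\cdot):|\alpha|<k\}$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. If $\ell\perp V$, then $F^\ell\in\mathfrak I\cap\mathfrak m^k\subset\mathfrak m\mathfrak I$. Hence, near $z_0$,
$$
|F^\ell(z)|\le C_\ell\,\|z-z_0\|\,\|F_z\|_{\mathcal H}.
$$
It follows that the sequence
$$
\frac{\Pi F_{z_n}}{(\|z_n-z_0\|+1/n)\,\|F_{z_n}\|_{\mathcal H}}
$$
is weakly bounded, and so it is bounded by the Banach–Steinhaus theorem. The distance from $F_{z_n}/\|F_{z_n}\|_{\mathcal H}$ to $V$ therefore tends to zero. Since $V$ has finite dimension, the first claim follows.

If the second claim failed, the first would give a nonzero analytic function that vanishes $\mu$-almost everywhere. This is impossible because $\mu$ has a density. ∎

**Proposition 1.** Put $h=g_G-g_{G^*}$. Apply Lemma 1 with $z=(G,G^*)$, once for each pair of lengths. Uniformly in $G$ and $G^*$, we get $\|h\|_{\mathcal H}\lesssim\|h\|\lesssim1$.

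Let $k_x\in\mathcal H$ represent evaluation at $x$. Define
$$
S=\sum_t\varepsilon_tk_{X_t}\in\mathcal H,\qquad T=\sum_t\big(k_{X_t}\otimes k_{X_t}-\mathbb E\,k_X\otimes k_X\big)\in\mathcal H\otimes\mathcal H,
$$
and let $U$ be the sum of their Hilbert norms. Then
$$
R_n(G)-R_n(G^*)=n\|h\|^2+\langle T,h\otimes h\rangle-2\langle S,h\rangle\ge n\|h\|^2-CU\|h\|\ge\frac n2\|h\|^2-\frac{C^2U^2}{2n}.
$$
The $k_x$ are uniformly bounded, so $\mathbb EU\lesssim\sqrt n$, and the bound for $S$ also holds conditionally on the covariates. Apply Gaussian concentration to $\|S\|$ given the covariates, and the bounded differences inequality to $\|T\|$. With probability at least $1-\delta$, we obtain $U\lesssim\sqrt{n\log(2/\delta)}$. This proves (1). Integrating the tail gives the bound in expectation. ∎

### B.2 Proof of Lemma 2

Let the atoms be $w_1,\dots,w_p$. It suffices to find a polynomial of degree less than $p$ that agrees with $\psi$ at these points and has coefficients bounded by $C_p\|\psi\|_{C^{p-1}(Q)}$. For $p=1$, take a constant. For $p>1$, write
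$$
\psi(w)=\psi(w_1)+\sum_{e=1}^2(w-w_1)_e\,\psi_e(w),\qquad\psi_e(w)=\int_0^1\partial_e\psi\big(w_1+t(w-w_1)\big)\,dt .
$$
Since $\|\psi_e\|_{C^{p-2}(Q)}\le\|\psi\|_{C^{p-1}(Q)}$, by induction we may replace each $\psi_e$ by its interpolant at $w_2,\dots,w_p$. ∎

### B.3 Proof of Lemma 3

Suppose the claim fails, and let $r$ be the largest index with $c_{1,r}\ne0$. Choose a real vector $v$, outside a null set, such that:

- $c_{1,r}(v)\ne0$, and $u_j(v)\ne u_1(v)$ for $j\ne1$;
- the numbers $v^\top M_iv$ of $\theta_1$ are distinct, and its numbers $a_i^\top v$ are nonzero.

Restrict all functions to $x=zv$. Elements of $\mathcal K$ become meromorphic functions of $z\in\mathbb C$.

**Step 1 (Vertical strips).** Let $\operatorname{Im}z\to+\infty$ with $\operatorname{Re}z$ bounded. In a nonzero sum $\sum_\kappa p_\kappa(z)e^{\kappa z^2}$, with real $\kappa$ and polynomials $p_\kappa$, the nonzero term with the smallest $\kappa$ dominates. So a nonzero restriction of an element of $\mathcal K$ has neither zeros nor poles high in the strip.

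For the same reason, $u_j(zv)-\alpha_jz\to0$ uniformly in the strip. Here $\alpha_j$ is the average of $a_i^\top v$ over the indices of $\theta_j$ that minimize $v^\top M_iv$. In particular, $\alpha_1\ne0$.

**Step 2 (An unshared pole).** The set $\mathcal P$ is symmetric under conjugation, so we may choose $\zeta_k\in\mathcal P$ with $\operatorname{Im}(\zeta_k/\alpha_1)\to+\infty$. By Rouché's theorem, the equation $u_1(zv)=\zeta_k$ has a simple root $z_k=\zeta_k/\alpha_1+o(1)$.

Let $j\ne1$. If $\alpha_j\ne\alpha_1$, then $\operatorname{Re}u_j(z_kv)\to-b\alpha_j/\alpha_1\ne-b$. If $\alpha_j=\alpha_1$, then Step 1 applied to $u_j-u_1$ gives $0<|u_j(z_kv)-\zeta_k|\to0$. In both cases $u_j(z_kv)\notin\mathcal P$ for large $k$.

Fix such a $k$, large enough that all the $u_j$ and all the coefficients are holomorphic at $z_k$, and $c_{1,r}(z_kv)\ne0$.

**Step 3 (Continuation).** Consider the points $z$ at which some coefficient or some $u_j$ has a pole, or $u_j(zv)\in\mathcal P$. They form a closed countable set that misses $\mathbb R$, and $z_k$ is isolated in it. The complement of this set is connected. So the identity continues analytically along a path from $\mathbb R$ to a punctured disc about $z_k$. Here $\varphi(u_j)$ is continued as a primitive of $\varphi'(u_j)\,du_j/dz$.

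Let $z\to z_k$ along a ray. The terms with $j\ne1$ stay bounded. Let $e\ge1$ be the order of the pole of $\varphi'$ at $\zeta_k$. Then $|\varphi^{(r')}(u_1)|\asymp|z-z_k|^{-(e+r'-1)}$, except that the growth is logarithmic when $e+r'=1$. Thus $c_{1,r}\varphi^{(r)}(u_1)$ is unbounded and dominates every other term. This is a contradiction. ∎

### B.4 Proof of Lemma 4

Let $\Lambda$ be the additive group generated by all matrices that occur. It is free abelian of finite rank. Its group algebra $\mathbb C[\Lambda]$ is a Laurent polynomial ring, so it has unique factorization, and its units are the nonzero multiples of monomials.

The exponentials $e^{x^\top Dx}$ are linearly independent over the polynomials. After clearing denominators, we may therefore set $x=x_0$ in the polynomial coefficients alone and obtain an identity in $\mathbb C[\Lambda]$.

**Part (a).** We first show that $E_j$ is prime. Extend $(D_{j,l})_l$ to a basis of $\mathbb Q\Lambda$. Divide this basis by an integer $k$ so that it generates a lattice $\Lambda'\supset\Lambda$. In $\mathbb C[\Lambda']$ we then have $E_j=1+T_1^k+\dots+T_{N-1}^k$, where the $T_l$ are coordinate variables.

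For $N\ge3$ this polynomial is irreducible, because it defines a smooth projective hypersurface of positive dimension. An element of $\mathbb C[\Lambda]$ that is a unit of $\mathbb C[\Lambda']$ is already a unit of $\mathbb C[\Lambda]$. So $E_j$ is prime in $\mathbb C[\Lambda]$.

The $E_j$ are pairwise non-associate, since their supports are not translates. Hence $E_j^{t_j}$ divides $Q_j(x_0,y_j)$ in $\mathbb C[\Lambda]$. Discard from the cofactor all monomials outside the subgroup generated by the $D_{j,l}$. This gives divisibility in $\mathbb C[y^{\pm1}]$, and hence in $\mathbb C[y]$.

**Part (b).** Fix $x_0$, and drop every $j$ for which all $A_{j,t}(x_0,\cdot)$ vanish. Suppose some $j$ remains, and let $t_j$ be its largest index with $A_{j,t_j}(x_0,\cdot)\ne0$.

If $N\ge3$, part (a) shows that $1+\sum_ly_l$ divides $A_{j,t_j}(x_0,y)$. This is impossible, because factors of a nonzero homogeneous polynomial are homogeneous.

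If $N=2$, write $D_j=D_{j,1}$, and choose a remaining $j$ with $\|D_j\|$ largest. Consider the character
$$
D\mapsto\exp\big(\pi\mathrm i\langle D,D_j\rangle/\|D_j\|^2\big).
$$
It sends $E_j$ to zero. By Cauchy–Schwarz, it sends another remaining $E_{j'}$ to zero only if $D_{j'}=\pm D_j$, which is excluded. It does not send the monomial $A_{j,t_j}(x_0,y_j)$ to zero. Applying it to the identity multiplied by $\prod_{j'}E_{j'}^{t_{j'}+1}$ leaves exactly one nonzero term. This is a contradiction. ∎

### B.5 Proof of Lemma 5

In Setting I, both injectivity statements follow from the linear independence of the functions $x^\alpha e^{x^\top Dx}$. Consider Setting II.

**Injectivity.** We adapt the induction in Appendix A.3 of [1]. Suppose $f_\theta=f_{\theta'}$. Choose $v$ such that $M\mapsto v^\top Mv$ and $a\mapsto a^\top v$ are injective on the finite sets of matrices and vectors in the two channels. Write $m_i,\alpha_i$ and $m_i',\alpha_i'$ for the images, with the $m_i$ and the $m_i'$ strictly decreasing. Shift the $m_i'$ by a constant so that $m_1'=m_1$. Restricting to $x=zv$ gives
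$$
\sum_{i,l}(\alpha_i-\alpha_l')\,e^{(m_i+m_l')z^2}=0 .
$$
The largest exponent gives $\alpha_1=\alpha_1'$. Suppose $j$ is the first index with $(m_j,\alpha_j)\ne(m_j',\alpha_j')$, and by symmetry assume $m_j\ge m_j'$. The terms with $i,l<j$ cancel. The largest remaining exponent is $m_1+m_j$. Its coefficient is $\alpha_j-\alpha_1$ if $m_j>m_j'$, and $\alpha_j-\alpha_j'$ if $m_j=m_j'$. Both are nonzero, which is a contradiction.

So all pairs agree. The normalization shows that the shift was zero, and the choice of $v$ gives $\eta=\eta'$.

**Derivative.** Suppose $\dot f_\theta=0$, and restrict (5) to a generic line $x=zv$. Separating the terms in $z$ from those in $z^3$ gives $\dot\alpha_i=0$ for all $i$, and
$$
\sum_{i<l}(\dot m_i-\dot m_l)(\alpha_i-\alpha_l)\,e^{(m_i+m_l)z^2}=0 .
$$
Suppose $j$ is the first index with $\dot m_j\ne\dot m_1$. Then the pair $(1,j)$ gives the unique nonzero term with the largest exponent, which is impossible. So the $\dot m_i$ are equal, and hence zero. Since $v$ is generic, $\dot\theta=0$.

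**Comparison of distances.** The upper bound follows from smoothness. If the lower bound failed along a sequence of pairs, injectivity and compactness would give orderings in which both members converge to the same point. This would contradict the injectivity of the derivative there. ∎

### B.6 Tied Channels Are Regular

Let $N\ge3$, $P\ne0$ and $v\ne0$. The forms $x_q^\top P(x_i-x_q)$, $i\ne q$, are linearly independent, since only the $i$-th involves $x_i$. So the $M_i$ are affinely independent. The $a_i$ are nonzero and supported on different token blocks. This proves regularity in Setting II.

Suppose two nonzero matrices $P$ and $P'$ give the same type. Then some permutation $\kappa$ satisfies
$$
x_q^\top P(x_i-x_l)=x_q^\top P'(x_{\kappa(i)}-x_{\kappa(l)})\qquad\text{for all }i\ne l .
$$
Apart from $x_q$, the left side depends on exactly the tokens indexed by $\{i,l\}\setminus\{q\}$, and this set determines $\{i,l\}$. So $\kappa$ preserves every pair. Since $N\ge3$, it is the identity, and $P=P'$.

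In Setting I, the vector $a$ of an expert thus determines its position and $v$, while its type determines $P$. This proves regularity in Setting I. ∎
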